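# Entropy Contraction for the Swendsen-Wang Dynamics on Both Sides of the Critical Point

Claude

*Autonomous unpublished manuscript*

## Abstract

Blanca, Caputo, Sinclair and Vigoda proved that the Swendsen-Wang dynamics for the Potts model on a cube of $\mathbb Z^d$ has spectral gap $\Omega(1)$ under strong spatial mixing (SSM). Under the same hypothesis, this was later strengthened to contraction of relative entropy at a constant rate. However, SSM fails in the whole ordered phase. We prove entropy contraction at a constant rate assuming only spatial mixing of the random-cluster measure at a non-critical temperature. In square boxes of $\mathbb Z^2$ this covers every $q\ge2$ and every $\beta\ne\beta_c(q)$, and gives relaxation time $O(1)$ and mixing time $O(\log n)$. The earlier mixing time bound for $\beta>\beta_c(q)$ was $O(n\log n)$. The result also covers the non-critical Ising model on tori of any dimension, and it yields entropy contraction for arbitrary random-cluster block dynamics.

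## 1 Introduction

The ferromagnetic $q$-state Potts model on a graph $G=(V,E)$ gives a coloring $\sigma\in\{1,\dots,q\}^V$ probability $\pi(\sigma)$ proportional to $e^{\beta m}$, where $m$ is its number of monochromatic edges. Here $G$ is an $n$-vertex cube of $\mathbb Z^d$ with free boundary, or an $n$-vertex torus, and $d\ge2$.

A step of the *Swendsen-Wang (SW) dynamics* opens each monochromatic edge independently with probability $p=1-e^{-\beta}$. It then gives each cluster of open edges an independent uniform color. In equilibrium the open edges follow the *random-cluster measure* $\mu$. Because whole clusters are recolored, the chain is expected to remain fast in the ordered phase $\beta>\beta_c$, where single-spin dynamics are slow.

Blanca, Caputo, Sinclair and Vigoda [3, Theorem 1.3] showed that strong spatial mixing (SSM) of $\pi$ implies relaxation time $O(1)$ on cubes. With Parisi [2], they showed that SSM implies entropy contraction at a constant rate and mixing time $\Theta(\log n)$. In $\mathbb Z^2$ these theorems cover $\beta<\beta_c$. Long-range order rules out SSM when $\beta>\beta_c$.

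We replace SSM by *random-cluster spatial mixing* (RSM), which says that the edges at distance $r$ from a given edge have exponentially small influence on it (Definition 2.1). This condition follows from SSM and is compatible with long-range order. Write $\boldsymbol{SW}$ for the transition matrix and $\mathrm{KL}$ for relative entropy.

**Theorem 1.1.** *Fix $d\ge2$, an integer $q\ge2$ and $0<\beta\ne\beta_c(q,d)$. If cubes (respectively, tori) have RSM, then there is $\delta>0$ such that on every cube (respectively, torus) and for every distribution $\rho$,*
$$\mathrm{KL}(\rho\,\boldsymbol{SW}\,\|\,\pi)\le(1-\delta)\,\mathrm{KL}(\rho\,\|\,\pi).$$
*Hence the SW dynamics has relaxation time $O(1)$ and mixing time $O(\log n)$.*

The proof applies whenever SSM holds (Remark 1), so it contains the upper bounds of [2, 3] for the free boundary. The known cases of RSM give two unconditional statements.

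**Corollary 1.2.** *In square boxes of $\mathbb Z^2$, the conclusions of Theorem 1.1 hold for all $q\ge2$ and all $\beta\neq\log(1+\sqrt q)$.*

**Corollary 1.3.** *In every dimension $d\ge2$, they hold on cubes and tori for all $q\ge2$ when $\beta<\beta_c$ or $\beta$ is large enough. For $q=2$ they hold on tori for all $\beta\ne\beta_c$.*

In the ordered phase of $\mathbb Z^2$, Ullrich [17] proved polynomial mixing by duality, and [2] improved the bound to $O(n\log n)$. Gheissari and Sinclair [11, Remark 1.2] deduced $O(n^2\log n)$ from random-cluster spatial mixing in any dimension, and predicted the order $\log n$. Martinelli [15] studied the Ising case at very low temperature. Optimal bounds on more general graphs are known under spectral independence [1] or with an external field [6], and neither setting includes the zero-field ordered phase.

Entropy contraction says more than the relaxation and mixing bounds, since it controls a single step from an arbitrary law. We know of no earlier volume-independent bound of this kind in the ordered phase. The critical point must be excluded in general [10]. We do not treat fixed boundary spins.

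Our second result is an entropy version of [3, Theorem 1.2] for the random-cluster measure.

**Theorem 1.4.** *Under the hypotheses of Theorem 1.1, let $W_1,\dots,W_m$ be any sets of edges covering $E$. The heat-bath block dynamics for $\mu$ with these blocks contracts relative entropy by a factor $1-\delta/m$ in each step.*

Section 2 collects definitions and known facts, and Section 3 proves the local estimates. Theorems 1.1 and 1.4 are proved in Sections 4 and 5.

### 1.1 Overview of Techniques

We show that the coloring half of a step already removes a fixed fraction of the entropy. The amount it removes is the relative entropy $\Phi$ of the edges given the colors. In equilibrium the edges are independent given the colors, so $\Phi$ extends to a supermodular function of edge sets.

If $\Phi$ is small on a ball of radius $r$, the law there is almost reversible for single-bond updates, and these updates are monotone. This bounds the conditional entropy of one edge by $\mathrm{poly}(r)$ times an increment of $\Phi$, plus an additive defect $\exp(-r^c)$.

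Two further ideas remove these losses. First, a convex change of variable eliminates a small defect from an entropy inequality while hardly changing its constant. Second, we pass from small boxes to a large region, again with almost no loss. The entropy carried by the corridors between boxes is charged to a sparse random set of edges, for which the comparison with $\Phi$ costs only a constant.

Several ingredients come from earlier work:

- Induction over scales with averaged cuts is used for entropy in [2, 5], and expansion by the chain rule is in the spirit of Lu and Yau [14].
- Single-bond updates were related to the SW dynamics by Ullrich [17].
- Lemma 3.3 is the Martinelli–Olivieri recursion, in the form given by Harel and Spinka [13].
- Lemma 3.2 is a standard renormalization argument, and Lemma 3.4 adapts disagreement propagation from [4].
- Lemma 4.2 plays the role of Rothaus's lemma [16], whose additive loss would accumulate over the scales.

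## 2 Background

### 2.1 The random-cluster model

Let $G$ have side length $N$. The Edwards–Sokal measure on pairs of a set $A\subseteq E$ and a coloring $\sigma$ is
$$\mu(A,\sigma)\propto\big(p/(1-p)\big)^{|A|}\,\mathbf 1(\text{all edges of }A\text{ are monochromatic in }\sigma).$$
Its marginals are $\pi$ and the random-cluster measure, also written $\mu$. Its two conditional laws are the two halves of an SW step. We put $A_W=A\cap W$.

We use the following standard facts [12]. Given any information about the other edges, an edge is open with probability in $[p/q,p]$. Conditional laws are stochastically increasing in the configuration conditioned on. The law of $A_W$ given $A\setminus W$ depends only on how $A\setminus W$ connects the endpoints of $W$. Let $\mu_W^+$ and $\mu_W^-$ be $\mu$ conditioned on all edges outside $W$ being open and closed, respectively.

Distances are in $\ell^\infty$. A *box* is a product of intervals in $V$, each of length at most $N/10$. For a box or a vertex $Q$, let $\Lambda_r(Q)$ be the set of vertices within distance $r$ of $Q$. Let $B_r(Q)$ be the set of edges with both endpoints in $\Lambda_r(Q)$. Each edge $e$ has a designated endpoint, which is the center of $\Lambda_r(e)$ and $B_r(e)$. A vertex has an *arm of length* $\ell$ if it is connected to a vertex at distance $\ell$ from it.

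Constants $C,c>0$ depend only on $d,q,\beta$ and the constants in RSM. The symbols $\mathrm{poly}(r)$ and $\varepsilon_r$ stand for quantities bounded by $Cr^C$ and $C\exp(-r^c)$. All of these may change from line to line. Statements involving $\varepsilon_r$ are understood for $C\le r\le N/100$.

### 2.2 Random-cluster spatial mixing (RSM)

**Definition 2.1.** Cubes (respectively, tori) have RSM if there are $a,b>0$ such that, for all $N$, all $e\in E$ and all $r\ge1$,
$$\mu^+_{B_r(e)}(e\in A)-\mu^-_{B_r(e)}(e\in A)\le be^{-ar}.\tag{1}$$

By monotone coupling, conditioning on the edges outside $B_{k+r}(v)$ then changes the law on $B_k(v)$ by at most $|B_k(v)|be^{-ar}$ in total variation.

Let $\varphi$ be the wired random-cluster measure on $\mathbb Z^d$. For $\beta>\beta_c$ it has an infinite cluster almost surely. For $\beta<\beta_c$, by [8], the wired measure $\varphi_r$ on $[-r,r]^d$ satisfies
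$$\varphi_r(0\text{ has an arm of length }r)\le Ce^{-cr}.\tag{2}$$

RSM is known in the following cases, which give Corollaries 1.2 and 1.3.

- It holds on cubes and tori whenever (2) holds. Indeed, exploring the cluster of the wired boundary bounds the left side of (1) by the probability that this cluster reaches $e$.
- It holds on cubes and tori for large $\beta$ [11, Section 6].
- It holds on tori for $q=2$ and $\beta>\beta_c$, by duality if $d=2$ and by [7] if $d\ge3$; see [11, Section 1.1].
- In square boxes of $\mathbb Z^2$ with wired boundary and $\beta<\beta_c$, the bound (1) is [4, Lemma 4.1]. Planar duality turns this into RSM for free squares at all $\beta>\beta_c$.

*Remark 1.* We use $\beta\ne\beta_c$ only to know that either (2) holds or $\varphi$ has an infinite cluster. SSM implies (2), and therefore RSM. To see this, change the boundary spins of $[-r,r]^d$ from $1$ to $2$ one at a time. The total change in the probability of spin $1$ at the origin is the left side of (2).

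### 2.3 Entropy

Fix $W\subseteq E$ and a configuration $\xi$ outside $W$, and let $\mu^\xi$ be $\mu$ conditioned on $\xi$. Let $A$ have an arbitrary law $\nu$ supported on configurations equal to $\xi$ outside $W$. Let $\sigma$ be a uniform coloring of the clusters of $A$. With $\mathrm{Sh}$ denoting Shannon entropy, define for $T\subseteq W$
$$H(T)=\mathbb E[-\log\mu^\xi(A_T)]-\mathrm{Sh}(A_T),\qquad \Phi(T)=\mathbb E[-\log\mu(A_T\mid\sigma)]-\mathrm{Sh}(A_T\mid\sigma).$$
These are the relative entropies of $A_T$ and of $A_T$ given $\sigma$. Both are nonnegative and increasing in $T$. When $W=E$, the chain rule gives
$$\mathrm{KL}(\text{law of }\sigma\,\|\,\pi)=H(E)-\Phi(E).\tag{3}$$

Since $\mu(\cdot\mid\sigma)$ is a product measure, $\Phi$ is *supermodular*: the increment $\Phi(T\cup e)-\Phi(T)$ increases with $T\not\ni e$. In particular $\Phi$ is superadditive on disjoint sets, so
$$\sum_{v:\,B_r(v)\subseteq W}\Phi(B_r(v))\le\mathrm{poly}(r)\,\Phi(W).\tag{4}$$
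For disjoint $T$ and $B$, the difference $\Phi(T\cup B)-\Phi(T)$ is the average of $\Phi(B)$ computed for the laws $\nu(\cdot\mid A_T)$.

### 2.4 Analytic tools

Norms and inner products of functions are in $L_2(\mu)$. Let $K_B$ be the heat-bath update of an edge set $B$. It is an orthogonal projection.

The *single-bond update* $P_e$ draws a uniform $U\in[0,1]$ and sets $e$ open if and only if $U\le p_e(A)$. Here $p_e(A)=p$ if the endpoints of $e$ are connected in $A$, and $p_e(A)=p/q$ otherwise. This update is monotone and reversible for $\mu$, with spectrum in $[0,1]$.

The Hellinger distance $d_H(\nu,\nu')=\|\sqrt\nu-\sqrt{\nu'}\|_{\ell^2}$ does not increase under Markov kernels. Its square is at most $\mathrm{KL}(\nu\|\nu')$ and at most twice the total variation distance. For $0\le F\le1$ we have $\nu(F)\le2\nu'(F)+2d_H(\nu,\nu')^2$.

**Fact 2.2.** *Let nonnegative numbers satisfy $x_{j+1}\le\gamma_jx_j^2+y_j$, where $1\le\gamma_j\le\gamma_{j+1}\le C\gamma_j$. If $2C\gamma_0x_0\le1/e$ and $4C\gamma_{j+1}y_j\le\exp(-2^{j+1})$ for all $j$, then $x_j\le\exp(-2^j)$.*

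This holds because $2C\gamma_jx_j\le\exp(-2^j)$ by induction.

## 3 RSM and local entropy estimates

From now on we assume the hypotheses of Theorem 1.1.

### 3.1 Connectivity

Two vertices are *undecided by $B$ in $A$* if they are connected in $A\cup B^c$ but not in $A\cap B$. An edge is undecided if its endpoints are. Shrinking $B$ preserves this property.

**Lemma 3.1.**

*(i) $\mu(e\text{ is undecided by }B_r(e))\le Ce^{-ar}$.*

*(ii) There is an integer $\kappa\ge2$ such that, for $r\ge\kappa s$, the probability that some pair in $\Lambda_s(v)$ is undecided by $B_r(v)$ is at most $Ce^{-cr}$.*

*Proof.* Let $B=B_r(e)$. By stationarity, $\mu_B^\pm(e\in A)=\mu_B^\pm(p_e)$. By monotonicity, the left side of (1) is then at least
$$\mu\big(p_e(A\cup B^c)-p_e(A\cap B)\big)=p(1-1/q)\,\mu(e\text{ is undecided by }B).$$
This proves (i).

For (ii), let $x,y\in\Lambda_s(v)$ be undecided by $B_r(v)$. Fix a path $e_1,\dots,e_k$ from $x$ to $y$ in $B_s(v)$ with $k\le2ds$, and open its edges in turn. The edge $e_j$ that first connects $x$ and $y$ inside $B_r(v)$ is undecided by $B_{r-s}(e_j)$ in $A\cup\{e_1,\dots,e_{j-1}\}$. By (i), this last event has probability at most $(q/p)^{2ds}Ce^{-a(r-s)}$. Sum over $x,y,j$ and take $\kappa$ large. ∎

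When $r\le N/10$, the edges outside $B_r(v)$ form a connected graph. So if no pair in $\Lambda_s(v)$ is undecided, then all vertices of $\Lambda_s(v)$ that are connected to $V\setminus\Lambda_r(v)$ are connected to one another inside $B_r(v)$.

For a box $Q$, call $R=B_r(Q)\setminus B_0(Q)$ its *shell*. A *crossing cluster* is a cluster of $A_R$ that meets both $Q$ and $V\setminus\Lambda_{r-1}(Q)$. Let $\chi=\chi(Q,r)$ be the number of crossing clusters minus one, or zero if there are none.

Contract the clusters of $A_R$. The edges of $B_0(Q)$ and the edges outside $B_r(Q)$ then form two graphs that share at most $\chi+1$ vertices. This has two consequences.

- **(S1)** If $\chi=0$, then connectivity among vertices outside $\Lambda_{r-1}(Q)$ does not depend on the edges of $B_0(Q)$.
- **(S2)** Two configurations outside $B_0(Q)$ that agree on $R$ induce laws on $B_0(Q)$ with ratio at most $q^{2\chi}$. Indeed, the number of mergers caused by opening a subset of $B_0(Q)$ differs by at most $\chi$ between the two.

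**Lemma 3.2.** *For each $r$ one can declare every vertex $v$ good or bad, depending only on the edges of $B_r(v)$, so that $\mu(v\text{ is bad})\le\varepsilon_r$ and, for every box $Q$,*
$$\chi(Q,r)\le(2d+1)\,\#\{\text{bad }v:\ \mathrm{dist}(v,Q)=\lfloor r/2\rfloor\}.$$

*Proof.* Let $\ell=\lfloor r/4\rfloor$, and let $\Sigma$ be the set of vertices at distance $\lfloor r/2\rfloor$ from $Q$. This set is connected, because it has a face in each coordinate direction and faces in different directions meet. Every crossing cluster contains a vertex of $\Sigma$, and that vertex has an arm of length $\ell$. If (2) holds, call $v$ bad when it has such an arm. The lemma then follows by monotonicity.

Suppose instead that $\varphi$ has an infinite cluster, and let $s=\lfloor\ell/(4\kappa)\rfloor$. Call $v$ good if some vertex of $\Lambda_s(v)$ has an arm of length $\ell$ and no pair in $\Lambda_{s+1}(v)$ is undecided by $B_{\lfloor\ell/2\rfloor}(v)$.

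For good $v\in\Sigma$, the vertices of $\Lambda_{s+1}(v)$ with such arms lie in a single cluster of $A_R$. Adjacent good vertices give the same cluster. So the number of crossing clusters is at most the number of bad vertices in $\Sigma$ plus the number of components of good ones. If $\Sigma$ has a bad vertex, each such component is adjacent to one. This proves the inequality.

By Lemma 3.1, it remains to show that the required arm exists with probability $1-\varepsilon_r$. By (1), $\varphi$ is the local limit of $\mu$ away from the boundary. So it inherits the mixing bound and Lemma 3.1.

Call $z$ *$t$-linked* if some vertex of $\Lambda_t(z)$ has an arm of length $4\kappa t$ and no pair in $\Lambda_{2t}(z)$ is undecided by $B_{2\kappa t}(z)$. This event depends only on $B_{5\kappa t}(z)$. Along an axis-parallel row $z_0,\dots,z_m$ of $t$-linked points with spacing $t$, consecutive arms are connected. Hence some vertex of $\Lambda_t(z_0)$ has an arm of length $(m-2)t$.

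Let $\alpha(t)=\varphi(0\text{ is not }t\text{-linked})$. Then $\alpha(t)\to0$, since an infinite cluster exists. Put $k=20\kappa$. Take two parallel rows of $4\kappa k+3$ points each, at distance $(k-1)t$ from one another and starting in $\Lambda_{(k-1)t}(0)$. If $\Lambda_{kt}(0)$ has no vertex with an arm of length $4\kappa kt$, then each row contains a point that is not $t$-linked. By mixing and Lemma 3.1,
$$\alpha(kt)\le C\alpha(t)^2+Ce^{-ct}.$$
Fact 2.2 gives $\alpha(k^jt_0)\le\exp(-2^j)$ for a large constant $t_0$.

Finally choose $t=k^jt_0\in[\sqrt r/k,\sqrt r]$, so that $\alpha(t)\le\varepsilon_r$. In $G$ there is a row with $m=\lceil\ell/t\rceil+2$ that starts in $\Lambda_{s/2}(v)$ and stays at distance at least $s/4$ from the boundary. By (1), all its points are $t$-linked with $\mu$-probability $1-\varepsilon_r$. ∎

### 3.2 Single-bond updates

A *sweep* of $B$ is a finite sequence of edges that contains every edge of $B$. Consider a process that updates a fixed sequence of edges, using a fresh uniform variable for each. Call it *admissible on $B$* if the threshold for each $e'\in B$ is determined by the past and lies between $p_{e'}(X\cap B)$ and $p_{e'}(X\cup B^c)$, where $X$ is the current state.

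**Lemma 3.3.** *Fix a sequence of at least $r$ sweeps of $B_r(e)$. With probability $1-\varepsilon_r$ over the uniform variables, the final state of $e$ is the same for all admissible processes and all initial states. Consequently, after at least $r$ sweeps of $B_{2r}(v)$, the law on $B_r(v)$ of an admissible process is within $\varepsilon_r$ of $\mu$ in total variation.*

*Proof.* Let $B=B_r(e)$. Every admissible process lies, on $B$, between the single-bond chains $X^-$ and $X^+$ that start from $\emptyset$ and $E$ and ignore updates outside $B$. Let $\eta(t,r)$ be the probability that they end up differing at $e$, maximized over $G$, $e$ and sequences of at least $t$ sweeps. It is nonincreasing in both arguments.

A sweep closes all of $B$, whatever the state, with probability at least $(1-p)^{|B|}$. This couples $X^\pm$ to stationary chains with laws $\mu_B^\pm$. So $\limsup_{t\to\infty}\eta(t,r)\le be^{-ar}$. We claim that
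$$\eta(2t,2r)\le Cr^d\eta(t,r)^2+be^{-ar}.$$

Run $X^\pm$ at radius $2r$, together with a chain $Y$ of law $\mu$ between them. The probability that $X^\pm$ differ somewhere in $B$ after $t$ sweeps, and also differ at $e$ at the end, is at most $|B|\eta(t,r)^2$.

After $t$ sweeps, start chains $Z^-$ and $Z^+$ from $Y\cap B$ and $Y\cup B^c$, ignoring updates outside $B$. If $X^\pm$ agree on $B$ at that time, they stay between $Z^-$ and $Z^+$. The laws of $Z^-\subseteq Z^+$ lie stochastically between $\mu_B^-$ and $\mu_B^+$. So $Z^\pm$ differ at $e$ with probability at most $be^{-ar}$, which proves the claim.

Choose $r_0$ large and then $t_0$ large. Fact 2.2 gives $\eta(2^jt_0,2^jr_0)\le\exp(-2^j)$, so $\eta(r,r)\le\varepsilon_r$. For the last assertion, compare with a stationary chain and take a union bound. ∎

**Lemma 3.4.** *For every function $g$,*
$$\|g-K_{B_r(v)}g\|\le r\sum_{e\in B_{2r}(v)}\|g-P_eg\|+\varepsilon_r\|g\|.$$

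*Proof.* Let $s=\lfloor\sqrt r\rfloor-1$ and $Q_i=\Lambda_{r+is}(v)$. Order $B_{2r}(v)$ so that, for each $k$, the edges outside $B_k(v)$ precede those inside. Let $\mathcal S$ be the product of the $P_e$ along $s$ sweeps in this order. By telescoping, $\|g-\mathcal Sg\|\le s\sum_e\|g-P_eg\|$. It therefore suffices to prove $\|(I-K_{B_r(v)})\mathcal Sg\|\le\varepsilon_r\|g\|$.

Run two copies with the same uniform variables, from states $A,A'$ that agree outside $B_r(v)=B_0(Q_0)$. Suppose that before sweep $i+1$ they agree outside $B_0(Q_i)$ and $\chi(Q_i,s)=0$. By (S1) and the choice of order, they agree outside $B_0(Q_{i+1})$ after that sweep.

Let $z(A)$ be the probability, for the copy started at $A$, of one of two failures:

- $\chi(Q_i,s)>0$ before sweep $i+1$, for some $i<s$;
- the event of Lemma 3.3, at radius $s$, fails for some edge of $B_0(Q_s)$.

The copies end in different states with probability at most $\min\{z(A),z(A')\}$. By Cauchy–Schwarz,
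$$(\mathcal Sg(A)-\mathcal Sg(A'))^2\le2z(A)\,\mathcal S(g^2)(A)+2z(A')\,\mathcal S(g^2)(A').$$
Averaging over $A\sim\mu$ and $A'\sim K_{B_r(v)}(A,\cdot)$ gives
$$\|(I-K_{B_r(v)})\mathcal Sg\|^2\le2\langle z,\mathcal S(g^2)\rangle=2\langle\mathcal S^*z,g^2\rangle.$$

Now $\mathcal S^*z$ is the failure probability when $s$ reversed sweeps are run first. Since $s^2+2s\le r$, Lemma 3.3 applies at all later times on each ball $B_s(y)$ with $y\in Q_s$. Lemma 3.2 and a union bound give $\mathcal S^*z\le\varepsilon_r$ at every starting state. ∎

### 3.3 Comparing $H$ with $\Phi$

**Lemma 3.5.** *If $B_{2r}(v)\subseteq W$ and $0\le F\le1$ depends only on the edges of $B_r(v)$, then*
$$\nu(F)\le2\mu(F)+\mathrm{poly}(r)\,\Phi(B_{2r}(v))+\varepsilon_r.$$

*Proof.* Take any $B\subseteq W$ and $e\in B$. Let $\omega=A_B$, and obtain $\omega'$ by redrawing $e$ from $\mu(\cdot\mid\sigma)$. Given $\omega$, the edge $e$ is open in $\omega'$ with probability
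$$p^\nu_e(\omega)=\mathbb E[p_e(A)\mid\omega]\in[p_e(\omega),\,p_e(\omega\cup B^c)].$$
If $\omega$ given $\sigma$ had the law $\mu(\cdot\mid\sigma)$, the pair $(\omega,\omega')$ would be exchangeable. The true law has relative entropy at most $\Phi(B)$ with respect to that one. Hence
$$d_H\big(\mathrm{law}(\omega,\omega'),\,\mathrm{law}(\omega',\omega)\big)\le2\sqrt{\Phi(B)}.\tag{5}$$

In particular, the update with thresholds $p_e^\nu$ moves the law of $\omega$ by at most $2\sqrt{\Phi(B)}$. By the triangle inequality and contraction, $k$ such updates move it by at most $2k\sqrt{\Phi(B)}$. These updates are admissible. Take $B=B_{2r}(v)$, perform $r$ sweeps, so that $k=r|B|$, and apply Lemma 3.3. ∎

**Lemma 3.6.** *There is a constant $C_*\ge1$ with the following property. Let $B=B_r(e)\subseteq W$ and $T\subseteq W\setminus e$.*

*(i) $H(T\cup e)-H(T)\le\mathrm{poly}(r)\,[\Phi(T\cup B)-\Phi(T\setminus B)]+\varepsilon_r$.*

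*(ii) If $B\setminus e\subseteq T$, then $H(T\cup e)-H(T)\le C_*[\Phi(T\cup e)-\Phi(T)]+\mathrm{poly}(r)\,\Phi(B)+\varepsilon_r$.*

*Proof.* Put $x=\nu(e\in A\mid A_T)$ and $x_*=\mu^\xi(e\in A\mid A_T)$. Since $x_*\in[p/q,p]$, we have $H(T\cup e)-H(T)\le C\,\mathbb E(x-x_*)^2$.

(i) Condition on $A_{T\setminus B}$ and call the conditioned law $\nu$ again. By the last sentence of Section 2.3, it suffices to prove $\mathbb E(x-x_*)^2\le\zeta$ for this law. Here and below, $\zeta$ denotes any bound of the form $\mathrm{poly}(r)\Phi(B)+\varepsilon_r$.

Let $s=\lfloor r/4\rfloor$, $B'=B_s(e)$ and $x_\pm=\mu^\pm_{B'}(e\in A\mid A_{T\cap B'})$. Then $x_-\le x_*\le x_+$. Both $x_\pm$ are increasing functions, so
$$\mu(x_+-x_-)\le\mu^+_{B'}(x_+)-\mu^-_{B'}(x_-)\le be^{-as}.$$
Lemma 3.5 gives $\mathbb E(x_+-x_-)\le\zeta$.

Let $\bar\nu$ be the law of $A_B$, viewed as a subset of $E$, and let $g=\sqrt{\bar\nu/\mu}$. For $e'\in B_{2s}(e)$, detailed balance gives
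$$\|g-P_{e'}g\|^2\le\langle g,(I-P_{e'})g\rangle=\sum_{\omega\not\ni e'}\Big(\sqrt{\bar\nu(\omega)p_{e'}(\omega)}-\sqrt{\bar\nu(\omega\cup e')(1-p)}\Big)^2.$$
With $p^\nu_{e'}$ in place of $p_{e'}$, the sum is at most $2\Phi(B)$ by (5). The two thresholds agree unless $e'$ is undecided by $B_s(e')$. That event has $\nu$-probability at most $\zeta$, by Lemmas 3.1 and 3.5. So the sum is at most $\zeta$, and Lemma 3.4 gives $\|g-K_{B'}g\|^2\le\zeta$.

The measure $\nu'=(K_{B'}g)^2\mu$ is invariant under $K_{B'}$. Therefore $x'=\nu'(e\in A\mid A_{T\cap B})$ lies in $[x_-,x_+]$. Where it is undefined, set $x'=x_-$.

Fix a value of $A_{T\cap B}$. Let $y,y'\in\mathbb R^2$ list the square roots of the masses that $\bar\nu$ and $\nu'$ give to this value with $e$ open and with $e$ closed. From $|\cos^2\theta-\cos^2\theta'|\le|\sin(\theta-\theta')|$ we get $|y|\,|x-x'|\le|y-y'|$. Squaring and summing over the values,
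$$\mathbb E(x-x')^2\le d_H(\bar\nu,\nu')^2=\|g-K_{B'}g\|^2\le\zeta.$$
Since $|x-x_*|\le|x-x'|+(x_+-x_-)$, part (i) follows.

(ii) Consider the event that $e$ is undecided by $B_{\lfloor r/2\rfloor}(e)$ in $A\setminus e$. Its $\mu$-probability is at most $(1-p)^{-1}$ times the bound in Lemma 3.1(i). By Lemma 3.5, its $\nu$-probability is at most $\mathrm{poly}(r)\Phi(B)+\varepsilon_r$.

Off this event, $A_T$ determines $k=p_e(A\setminus e)$, and $x_*=k/(k+1-p)$. Thus
$$x-p\Pr[e\text{ is monochromatic}\mid A_T]=x-\big(xp+(1-x)k\big)=(k+1-p)(x-x_*).$$
The left side is the conditional mean, given $A_T$, of $\Pr[e\in A\mid\sigma,A_T]-\mu(e\in A\mid\sigma)$. By Jensen's and Pinsker's inequalities, its mean square is at most $\Phi(T\cup e)-\Phi(T)$. ∎

## 4 RSM and the Swendsen-Wang dynamics

### 4.1 Proof of Theorem 1.1

For $W\subseteq E$ let $W^{(w)}=\{e:B_w(e)\subseteq W\}$. Say that $\mathcal P(w,M,\gamma)$ holds if
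$$H(W^{(w)})\le M\,\Phi(W)+\gamma H(W)\tag{6}$$
for all $N\ge w$, all $W$ with $|W|\le w^{3d}$, and all $\xi$ and $\nu$. Say that $\mathcal P^*(w,M,\gamma)$ holds if the same is true with $1/w$ added on the right. The theorem follows from two lemmas, which are proved in Sections 4.3 and 4.4.

**Lemma 4.1.** *Let $w$ be a large enough integer and let $x=\log\log w$.*

*(i) $\mathcal P^*(w,w^{4d},0)$ holds.*

*(ii) Let $2C_*\le M\le w^{5d}$ and $0\le\gamma\le1$. If $\mathcal P(u,M,\gamma)$ holds for all integers $u$ with $x/4\le\log\log u\le x/2$, then $\mathcal P^*(w,(1+C/x)M,\gamma)$ holds.*

Write $\mathrm{Ent}f=\mathbb E[f\log(f/\mathbb Ef)]$, and $\mathrm{Ent}(f\mid\mathcal G)$ for its conditional version.

**Lemma 4.2.** *On a finite probability space, let $\mathcal E(f)=\sum_ia_i\,\mathbb E\,\mathrm{Ent}(f\mid\mathcal G_i)$, where $a_i\ge0$ and the $\mathcal G_i$ are $\sigma$-fields. Suppose that*
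$$\mathrm{Ent}f\le\mathcal E(f)+\epsilon\,\mathbb Ef$$
*for all nonnegative functions $f$ of a given random variable, with $\epsilon>0$ small enough. Then all such $f$ satisfy*
$$\big(1-C(\log(1/\epsilon))^{-1/4}\big)\,\mathrm{Ent}f\le\mathcal E(f).$$
*The constant $C$ and the bound on $\epsilon$ are absolute.*

*Proof of Theorem 1.1.* Let $f=\nu/\mu^\xi$, a function of $A$. With expectations under the joint measure $\mu^\xi$,
$$H(W)=\mathrm{Ent}f,\qquad\Phi(W)=\mathbb E\,\mathrm{Ent}(f\mid\sigma),\qquad H(W)-H(W^{(w)})=\mathbb E\,\mathrm{Ent}(f\mid A_{W^{(w)}}).$$
So (6) bounds $(1-\gamma)\mathrm{Ent}f$ by a nonnegative combination of conditional entropies. By Lemma 4.2, for $\gamma\le1/2$ and large $w$,
$$\mathcal P^*(w,M,\gamma)\ \Longrightarrow\ \mathcal P(w,M,\gamma+1/\log\log w).\tag{7}$$

Let $I_k=\{w\in\mathbb N:2^k\le\log\log w<2^{k+1}\}$. Fix a large $k_0$ and put $M_*=(\max I_{k_0+1})^{4d}$. For $k\ge k_0$ define
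$$M_k=M_*\prod_{j=k_0}^k(1+C2^{-j})\le2M_*,\qquad\gamma_k=\sum_{j=k_0}^k2^{-j}\le\tfrac12 .$$
We claim that $\mathcal P(w,M_k,\gamma_k)$ holds for all $w\in I_k$. For $k=k_0$ and $k=k_0+1$, this follows from Lemma 4.1(i) and (7). For larger $k$, the integers $u$ in Lemma 4.1(ii) lie in $I_{k-2}\cup I_{k-1}$, and $2M_*\le w^{5d}$. So the claim follows by induction from Lemma 4.1(ii) and (7).

For large $N$, take $w=N$ and $W=E$. Then $W^{(w)}=E$, and with $\delta=1/(4M_*)$ we obtain
$$\Phi(E)\ge\delta H(E).\tag{8}$$
For each of the remaining values of $N$, the coloring step produces the all-$1$ coloring with probability at least $q^{-n}$, whatever $A$ is. By convexity and (3), inequality (8) then holds after decreasing $\delta$.

Now let $\nu$ be the law of the open edges after the first half of a step from $\rho$. Data processing gives $H(E)\le\mathrm{KL}(\rho\|\pi)$. By (3) and (8), $\mathrm{KL}(\rho\,\boldsymbol{SW}\|\pi)\le(1-\delta)H(E)$, which is the stated contraction.

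Expanding to second order around $\pi$ shows that every nontrivial eigenvalue $\lambda$ satisfies $\lambda^2\le1-\delta$. The mixing bound follows from Pinsker's inequality and $\mathrm{KL}(\rho\|\pi)\le Cn$. ∎

### 4.2 The entropy of a thin random set

Give the edges of $W$ independent uniform labels in $[0,1]$, and let $S_t$ be the set of edges with label at most $t$. Define
$$\Gamma(t)=\Phi(W)-\mathbb E\,\Phi(W\setminus S_t).$$
This function increases from $0$ to $\Phi(W)$. The important feature of the next bound is that the coefficient of $\Gamma$ does not grow with $r$.

**Lemma 4.3.** *Let $L\subseteq X\subseteq W^{(r)}$ be random sets. Suppose that for each edge $e$,*
$$\Pr\big[e\in L,\ \text{or }e\in X\text{ and }B_r(e)\not\subseteq X\big]\le\eta.$$
*If $0<s\le1/(2\max_e|B_r(e)|)$, then*
$$\mathbb E[H(X)-H(X\setminus L)]\le C_*\Gamma(s)+\mathrm{poly}(r)\,(s+\eta/s)\,\Phi(W)+|W|\varepsilon_r.$$

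*Proof.* Take the labels independent of $(X,L)$. Let
$$\Delta_e(S)=\Phi((W\setminus S)\cup e)-\Phi(W\setminus(S\cup e)).$$
This is nonnegative and decreasing in $S$. Russo's formula gives $\Gamma'(t)=\sum_e\mathbb E\Delta_e(S_t)$. So $\Gamma$ is concave, and $\Gamma'(s)\le\Phi(W)/s$.

Let $e\in W^{(r)}$, $B=B_r(e)$ and $t\le s$. For every $T\subseteq W\setminus(S_t\cup e)$, Lemma 3.6(i) and supermodularity give
$$H(T\cup e)-H(T)\le D_e(t):=\mathrm{poly}(r)\sum_{e'\in B}\Delta_{e'}(S_t\setminus B)+\varepsilon_r.$$
The variable $D_e(t)$ depends only on the labels outside $B$. Since $S_t$ misses $B$ with probability at least $1/2$, we have $\mathbb E\Delta_{e'}(S_t\setminus B)\le2\,\mathbb E\Delta_{e'}(S_t)$. Therefore
$$\sum_e\mathbb ED_e(t)\le\mathrm{poly}(r)\,\Gamma'(t)+|W|\varepsilon_r.\tag{9}$$

As $H$ is increasing,
$$H(X)-H(X\setminus L)\le\big[H(X)-H(X\setminus S_s)\big]+\big[H(X\setminus S_s)-H(X\setminus(S_s\cup L))\big].$$
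The second bracket is at most $\sum_{e\in L}D_e(s)$. By (9), its mean is at most $\mathrm{poly}(r)(\eta/s)\Phi(W)+|W|\varepsilon_r$.

For the first bracket, remove the edges of $X\cap S_s$ in order of their labels. An edge $e$ with label $t$ contributes $H(T\cup e)-H(T)$, where $T=X\setminus S_t$. If $B\setminus e\subseteq T$, then Lemma 3.6(ii) and supermodularity bound this by
$$C_*\Delta_e(S_t)+\mathrm{poly}(r)\Phi(B)+\varepsilon_r.$$
The remaining case has probability at most $\eta+s|B|$ and is independent of $D_e(t)$, which bounds the contribution there. Sum over $e$, integrate over $t\in[0,s]$, and use (4) and (9). ∎

### 4.3 Proof of Lemma 4.1

Let $r=\lceil(\log w)^C\rceil$, with $C\ge1$ so large that each $\varepsilon_r$ below is at most $w^{-10d}$. Adding the edges of $W^{(w)}$ one at a time, Lemma 3.6(i) gives
$$H(W^{(w)})\le|W|\big(\mathrm{poly}(r)\Phi(W)+\varepsilon_r\big).$$
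This proves (i). We prove (ii) in four steps.

**Choice of scale.** Let
$$u_0=\lceil\exp((\log w)^{1/4})\rceil,\qquad u_{j+1}=u_j^{6d+2},\qquad s_j=u_j^{-1/2}.$$
At least $cx$ indices $j$ satisfy $x/4\le\log\log u_j\le x/2$. For one of them,
$$\Gamma(s_j)-\Gamma(s_{j+1})\le(C/x)\,\Phi(W).\tag{10}$$
Fix this $j$ and write $u=u_j$. Then $s_{j+1}=u^{-3d-1}$, and each factor $\mathrm{poly}(r)$ below is at most $u^{1/4}$.

**Cells.** Partition $\mathbb Z/N\mathbb Z$ into intervals of length between $u^2$ and $2u^2$, and rotate the partition uniformly at random. For a cube, also cut the interval that wraps around. Products of these intervals are called *cells*. A cell contains at most $u^{3d}$ edges. For each vertex $v$, the set $\Lambda_{2u}(v)$ meets more than one cell with probability at most $C/u$.

Call a cell *relevant* if it contains the designated endpoint of an edge of $W^{(w)}$. Every vertex $v$ of a relevant cell has $B_{2r}(v)\subseteq W$. Let $X\supseteq W^{(w)}$ be the set of edges whose designated endpoint lies in a relevant cell.

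The *core* of a cell is the box formed by those $v$ for which $\Lambda_r(v)$ lies in the cell. Let $S$ be a copy of $S_{s_{j+1}}$, independent of the cells. Let $Q_1,\dots,Q_k$ be the nonempty cores of the relevant cells that contain no edge of $S$. Put
$$W_i=B_0(Q_i),\quad U_i=W_i^{(u)},\quad R_i=B_r(Q_i)\setminus W_i,\quad R=\bigcup_iR_i,\quad X'=R\cup\bigcup_iU_i.$$

Suppose that $e\in X$ and that $\Lambda_{2u}(e)$ lies in a cell with no edge of $S$. Then $e\in\bigcup_iU_i$, $e\notin R$ and $B_r(e)\subseteq X$. So Lemma 4.3 applies, with $\eta=C/u$ and $s=s_j$, both to the pair $X\setminus X'\subseteq X$ and to the pair $R\subseteq R$. Adding the two bounds,
$$\mathbb E[H(X)-H(X')+H(R)]\le2C_*\Gamma(s_j)+u^{-1/4}\Phi(W)+|W|\varepsilon_r.\tag{11}$$

**The inequality inside the cores.** Fix the cells and $S$. Write $W_{<i}=\bigcup_{h<i}W_h$, and define $W_{\le i}$, $U_{<i}$ and $U_{\le i}$ likewise. Let $Y_i=A_{R\cup W_{<i}}$. Let $Z_i$ record which crossing clusters of $R_i$ are connected to each other in $A\setminus W_i$.

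The pair $(Y_i,Z_i)$ determines how $A\setminus W_i$ connects the vertices of $Q_i$. It therefore determines the law $\mu_i=\mu(\cdot\mid A\setminus W_i)$ on $W_i$. Together with $A_{W_i}$, it also determines the law of $\sigma_{Q_i}$ given $A$.

Apply $\mathcal P(u,M,\gamma)$ to the law of $A_{W_i}$ given $(Y_i,Z_i)$, completed outside $W_i$ by any fixed configuration compatible with $(Y_i,Z_i)$. With the outside fixed, the colors off $Q_i$ are independent of $A_{W_i}$ given $\sigma_{Q_i}$. Averaging over $(Y_i,Z_i)$ gives
$$\begin{aligned}\mathbb E[-\log\mu_i(A_{U_i})]-\mathrm{Sh}(A_{U_i}\mid Y_i,Z_i)\le{}&M\big\{\mathbb E[-\log\mu(A_{W_i}\mid\sigma)]-\mathrm{Sh}(A_{W_i}\mid\sigma_{Q_i},Y_i,Z_i)\big\}\\&+\gamma\big\{\mathbb E[-\log\mu_i(A_{W_i})]-\mathrm{Sh}(A_{W_i}\mid Y_i,Z_i)\big\}.\end{aligned}$$

Let $\chi_i=\chi(Q_i,r)$ and $b_i=C\log w\cdot\nu(\chi_i)$. Given $Y_i$, the variable $Z_i$ takes at most $(\chi_i+1)^{\chi_i}$ values, so $\mathrm{Sh}(Z_i\mid Y_i)\le b_i$. By (S2), $\mu_i$ is within a factor $q^{2\chi_i}$ of the law on $W_i$ under $\mu^\xi(\cdot\mid A_T)$, whenever $R_i\subseteq T\subseteq W\setminus W_i$. Since conditioning reduces Shannon entropy, we obtain three bounds:

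- the left side is at least $H(R\cup U_{\le i})-H(R\cup U_{<i})-b_i$;
- the first brace is at most $\Phi(R\cup W_{\le i})-\Phi(R\cup W_{<i})+b_i$;
- the second brace is at most $H(R\cup W_{\le i})-H(R\cup W_{<i})+2b_i$.

The sets $R$ and $W_i$ avoid $S$. Summing over $i$ therefore gives
$$H(X')-H(R)\le M\,\Phi(W\setminus S)+\gamma H(W)+4M\sum_ib_i.\tag{12}$$

**Averaging.** A given vertex is at distance $\lfloor r/2\rfloor$ from some $Q_i$ with probability at most $C/u$. By Lemmas 3.2 and 3.5 and by (4),
$$4\,\mathbb E\sum_ib_i\le\frac{C\log w}{u}\sum_{v:\,B_{2r}(v)\subseteq W}\nu(v\text{ is bad})\le u^{-1/4}\Phi(W)+|W|\varepsilon_r.$$
Also $\mathbb E\,\Phi(W\setminus S)=\Phi(W)-\Gamma(s_{j+1})$. Add the mean of (12) to (11) and use $W^{(w)}\subseteq X$:
$$H(W^{(w)})\le M(1+2u^{-1/4})\Phi(W)+\big[2C_*\Gamma(s_j)-M\Gamma(s_{j+1})\big]+\gamma H(W)+2M|W|\varepsilon_r.$$
Since $M\ge2C_*$, inequality (10) bounds the bracket by $(C/x)M\Phi(W)$. Finally, $u^{-1/4}\le1/x$ and $2M|W|\varepsilon_r\le1/w$. ∎

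### 4.4 Proof of Lemma 4.2

We split a function of small entropy into two parts and amplify each until the defect is negligible. Let
$$\psi(y,z)=y\log(y/z)-y+z=\int_z^y\!\!\int_z^v\frac{du}{u}\,dv,\qquad h(y)=\psi(y,1).$$
The quantity $\mathbb E\,\mathrm{Ent}(f\mid\mathcal G)$ is the minimum of $\mathbb E\psi(f,z)$ over $\mathcal G$-measurable $z\ge0$. So pointwise inequalities for $\psi$ pass to $\mathcal E$.

**A convex change of variable.** For $\lambda\ge1$ define $\Theta:[0,\infty)\to[1,\infty)$ by $h(\Theta(y))=\lambda h(y)$. We claim that
$$\mathcal E(\Theta\circ f)\le\lambda\,\mathcal E(f).\tag{13}$$

For $y\ne0,1$, differentiation gives $\Theta'\log\Theta=\lambda\log y$ and $\Theta''\log\Theta=\lambda/y-\Theta'^2/\Theta$. Thus $\Theta''(y)\ge0$ exactly when $J(\Theta(y))\le J(y)$, where
$$J(y)=\frac{h(y)}{y\log^2y}=\int_0^1(1-v)\,y^{-v}\,dv.$$
This holds because $J$ decreases and $\Theta(y)\ge y$. Since $\Theta$ is continuous and has its minimum at $1$, it is convex on $[0,\infty)$.

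Now use $\psi(y,z)=h(y)-h(z)-(y-z)\log z$. For $z\ne0,1$ it gives
$$\psi(\Theta(y),\Theta(z))-\lambda\psi(y,z)=-\log\Theta(z)\,\big[\Theta(y)-\Theta(z)-\Theta'(z)(y-z)\big]\le0.$$
The left side vanishes when $z=1$ and when $y=z=0$. This proves (13).

**Splitting.** Assume $\mathbb Ef=1$ and put $m=\mathrm{Ent}f=\mathbb Eh(f)$. We may assume $0<m<\sqrt\epsilon$, since otherwise the conclusion is immediate.

Let $\theta=(\log(1/\epsilon))^{-1/2}$. By the pigeonhole principle there is $t\in[\epsilon^{-1/16}\sqrt m,\ \epsilon^{-1/8}\sqrt m]$ with
$$\mathbb E\big[h(f);\ t<|f-1|\le t/\theta\big]\le\theta m.$$
Note that $t\le\epsilon^{1/8}\le\theta$. Write $f=1+g_0+g_1$, where $g_0$ is $f-1$ truncated to $[-t,t]$.

In the double integral for $\psi$, keep only the pairs $(u,v)$ that are both inside $[1-t,1+t]$ or both outside it. Moving an outside point a distance $t$ toward $1$ multiplies $1/u$ by at most $1+t$. Hence
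$$\mathcal E(1+g_0)+\mathcal E(1+g_1)\le(1+t)\,\mathcal E(f).\tag{14}$$

Let $m_i=\mathbb Eh(1+g_i)$, so that $m_i\le m$. For small $\theta$ and all $y\ge-1$, we have $h(1+(1-\theta)y)\ge(1-\sqrt\theta)\,h(1+y)$. So the choice of $t$ gives $m_0+m_1\ge(1-2\sqrt\theta)m$. By (14), it suffices to prove
$$\mathcal E(1+g_i)\ge m_i-C\theta m\qquad(i=0,1).$$

**The small part.** Put $k=\theta/t$ and $F=1+kg_0$. On $[1-\theta,1+\theta]^2$, the function $\psi(y,z)$ is within a factor $1\pm C\theta$ of $(y-z)^2/2$. The hypothesis applied to $F$ therefore gives
$$\mathcal E(1+g_0)\ge(1-C\theta)\,\mathrm{Var}(g_0)/2-2\epsilon/k^2.$$
Here $\epsilon/k^2\le\epsilon^{3/4}m/\theta^2\le\theta m$. Moreover, $m_0\le(1+C\theta)\,\mathbb Eg_0^2/2$, and
$$(\mathbb Eg_0)^2=(\mathbb Eg_1)^2\le(Cm/t)^2\le\theta m.$$
This settles the case $i=0$.

**The large part.** Take $\lambda=1/m$ and $F=\Theta(1+g_1)$, so that $\mathbb Eh(F)=m_1/m\le1$. We have $F=1$ outside an event of probability at most $Cm/t^2\le C\epsilon^{1/8}$. Splitting according to whether $F\le\epsilon^{-1/16}$,
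$$0\le\mathbb EF-1\le C\epsilon^{1/16}+\frac{C\,\mathbb Eh(F)}{\log(1/\epsilon)}\le\theta.$$
Thus $\mathrm{Ent}F=\mathbb Eh(F)-h(\mathbb EF)\ge m_1/m-\theta$. By (13) and the hypothesis,
$$\mathcal E(1+g_1)\ge m\,\mathcal E(F)\ge m_1-(\theta+2\epsilon)m.$$
This settles the case $i=1$. ∎

## 5 RSM and general block dynamics

*Proof of Theorem 1.4.* Take $W=E$ and let $D(B)=\Phi(E)-\Phi(E\setminus B)$. This function is increasing and submodular, and $D(\emptyset)=0$. Since the blocks cover $E$, it follows that $\sum_iD(W_i)\ge D(E)=\Phi(E)$.

The chain rule gives $H(E\setminus B)\le\mathrm{KL}(\text{law of }\sigma\|\pi)+\Phi(E\setminus B)$. By (3), this says
$$\mathrm{KL}(\nu K_B\|\mu)=H(E\setminus B)\le H(E)-D(B).$$
Convexity and (8) now yield
$$\mathrm{KL}\Big(\frac1m\sum_i\nu K_{W_i}\,\Big\|\,\mu\Big)\le H(E)-\frac{\Phi(E)}m\le\Big(1-\frac\delta m\Big)\mathrm{KL}(\nu\|\mu).$$
∎
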